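\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}\huge{Observing the Queue in Bayesian Games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Grafenhofer and Kuhle (2019) obtain a continuum of equilibria in a regime change game where agents receive precise private signals over the final size of the attack. We ask what happens if agents can see only those who have already acted. Agents arrive in a fixed order, decide once, and observe the queue of earlier attackers with private noise. We study equilibria in which the status quo falls if the fundamental is below a threshold. With normal errors and a flat prior, there is exactly one. With normal errors, any bounded, continuous, positive prior density, and any fixed precision of information over the fundamental, all equilibrium thresholds converge to the same limit as the queue signal becomes precise. This limit solves an explicit equation whose only parameter is the cost $c$ of attacking. Unless $c=1/2$, it lies strictly between the global games threshold $1-c$ and the nearer dominance region.}

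\bigskip

\noindent\emph{She thrives on motion, and gathers strength as she goes.}\footnote{Virgil on Rumour, \emph{Aeneid} IV, 175.}

\section{Introduction}

Bank runs and riots take place in plain view. A depositor who wonders whether others will withdraw can look at the queue, and need not deduce their behavior from the bank's balance sheet.

\citet{GK19} add this possibility to the regime change game. Each of their agents receives one private signal over the fundamental and another over the aggregate attack. When the second signal is precise, they obtain a continuum of equilibria, indexed by the threshold below which the status quo falls. In these equilibria, every agent observes the attack that results once everybody has decided. A queue, however, has to form. The first depositor finds an empty lobby, and later depositors see only those who came before them. Which thresholds survive if the crowd that agents observe is built up in this way?

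We keep the payoffs and the additive, normally distributed, signal errors of the original model, and we change only the timing. Agents arrive in a fixed order and make one irreversible choice. Attention is restricted to equilibria whose outcome has the threshold form, as the equilibria constructed by \citet{GK19} do. We find three things.

First, the continuum disappears. Under the flat prior of the original model, there is exactly one threshold equilibrium, whatever the precision of the two signals.

Second, precise information over actions becomes a selection device. Fix any bounded, continuous, positive prior density and any precision of the signal over the fundamental. As the noise in the queue signal vanishes, all equilibrium thresholds converge to one number $t^*(c)$, which depends only on the cost $c$ of attacking. This includes cases where the prior is so tight that the game without action signals has several equilibria.

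Third, $t^*(c)$ is not the global games threshold $1-c$, except at $c=\frac12$. It is the solution of an explicit equation in one unknown, and it exaggerates the advantage of the action that the global game favors in most states. We have $1-c<t^*(c)<1$ for $c<\frac12$, and $0<t^*(c)<1-c$ for $c>\frac12$. As $c\to0$, the set of vulnerable fundamentals at which the status quo survives has length $\exp(-(\pi+o(1))/c^2)$. In the global game it has length $c$.

\emph{Interpretation:} The queue works as an amplifier. A slightly weaker bank attracts a slightly longer queue, which attracts more depositors, so that small differences in the fundamental are magnified exponentially. Near the threshold, the prior and the signal over the fundamental soon cease to matter. Magnification is strongest, however, where half of the arriving agents join. This unevenness shapes the beliefs of the marginal agent, and it does not fade when the noise becomes small. The result qualifies the remark in \citet{GK19} that banks and governments try to hide crowds. Under a flat prior, a hidden queue is safer for the status quo than a clearly visible one if $c<\frac12$, and less safe if $c>\frac12$.

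\emph{Related literature:} The closest papers are \citet{GK19,GK21}. The second interprets the equilibria as steady states of a crowd that agents may join and leave. \citet{AW06} study public signals over the contemporaneous attack. \citet{Kuh26} removes the circularity between signals and actions in a two-player game by letting players inspect revisable preparations. With trembles and cheap, precise inspection, this selects the payoff-dominant outcome.

In the global games of \citet{CvD93} and \citet{MS98}, selection comes from precise information over the fundamental, and it can fail when public information is strong \citep{Hel02}. The threshold $1-c$ reflects the marginal agent's uniform, or Laplacian, belief over the share of attackers \citep{MS03}. \citet{KS13} and \citet{MaS13} extend this property to dynamic games with exogenous signals.

Private signals over earlier actions appear in \citet{Das07}. He has two periods, and noise is added to a normal quantile transform of the early attack, which turns the signal into another normal signal over the fundamental. We have a continuum of dates and add noise to the queue itself. The resulting nonlinearity is the source of the new threshold. \citet{AHP07} study repeated attacks, and \citet{Das00} and \citet{BZ20} study other coordination games with sequential moves. In the two-stage game of \citet{PTV26}, the early attack is observed without noise. In a large population it reveals the fundamental, and late movers are assumed to play the Pareto-dominant equilibrium. Learning from noisy aggregates is analyzed, in linear models, by \citet{Viv93} and \citet{AmW12}. Our comparison densities come from the classical linearization of a dynamical system at a repelling fixed point \citep{Koe84}.

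\emph{Organization:} Section \ref{model} describes the game. Section \ref{info} contains the main results. Section \ref{tipping} treats a one-dimensional signal, and shows that the selected threshold depends on the shape of the noise. Section \ref{discussion} concludes. The longer proofs are in the appendices.

\section{A coordination game with a queue}\label{model}

Agents $i\in[0,1]$ either attack a status quo, $a_i=1$, or abstain, $a_i=0$. Agent $i$ knows his index, moves at date $i$, and cannot revise his choice. The queue at date $i$ and the final attack are
\[
Q_i:=\int_0^i a_j\,dj,\qquad A:=Q_1 .
\]
After date $1$, the status quo falls if $A$ exceeds its strength $\theta\in\mathbf R$. An attacker earns $1-c$ if it falls and $-c$ otherwise, where $c\in(0,1)$. Abstaining yields zero. Thus attacking is dominant for $\theta<0$, and abstaining is dominant for $\theta>1$. Since no single agent affects the queue, an agent attacks when he assigns probability at least $c$ to success.

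\section{Information and Equilibrium}\label{info}

The prior over $\theta$ has a bounded, continuous and strictly positive density $f$. It may be improper, and we call it flat if $f$ is constant. Agent $i$ observes
\begin{equation}\label{signals}
\begin{array}{lrcl}
\text{Signal over the fundamental:}\qquad & x_i&=&\theta+\sigma_x\epsilon_i^x,\\
\text{Signal over the queue:}\qquad & y_i&=&Q_i+\sigma_y\epsilon_i^y,
\end{array}
\end{equation}
where $\sigma_x,\sigma_y>0$ and the errors are independent and standard normal, with density $\phi$ and distribution function $\Phi$. These assumptions are maintained throughout this section. With a flat prior and $A$ in place of $Q_i$, this is the normal example of \citet{GK19}.

\begin{mydef}[Threshold equilibrium]\label{def}
A threshold equilibrium is a number $t$ and a Borel function $Q_i(\theta)$ such that
\begin{equation}\label{consistency}
Q_i(\theta)=\int_0^i \Pr\big[\,p_j(x_j,y_j)\ge c\;\big|\;\theta\,\big]\,dj\qquad\text{for all $i$ and $\theta$,}
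\end{equation}
and such that $A(\theta)>\theta$ for $\theta<t$ and $A(\theta)\le\theta$ for $\theta>t$. Here $p_j$ is the posterior probability that the fundamental is below $t$, computed from $f$ and $Q_j(\cdot)$ by Bayes' rule.
\end{mydef}

Strategies are not assumed to be monotone. Since $0\le A\le1$, every equilibrium threshold lies in $[0,1]$.

\begin{prop}\label{exist}
A threshold equilibrium exists for all $\sigma_x,\sigma_y>0$. In every threshold equilibrium, $A$ is continuous and strictly decreasing. If the prior is flat, the threshold equilibrium is unique, and its threshold does not depend on $\sigma_x$.
\end{prop}
\begin{proof} See Appendix \ref{appA}.\end{proof}

The proof uses a change of units which we need throughout. Given $t$, let
\[
s=\frac{i}{\sigma_y},\qquad \omega=\frac{t-\theta}{\sigma_x},\qquad U_s(\omega)=\frac{Q_i(\theta)}{\sigma_y},\qquad u_s(\omega)=U_s(\omega)-U_s(0).
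\]
The attack succeeds when $\omega>0$, and $u_s$ is the excess of the queue over its length in the critical state. The signals become $\xi=(t-x_i)/\sigma_x$, which we call the agent's type, and $\eta=y_i/\sigma_y-U_s(0)$. They have unit variances and means $\omega$ and $u_s(\omega)$.

Appendix \ref{appA} shows that, for $s>0$, type $\xi$ attacks if and only if $\eta\ge-z_s(\xi)$. The cutoff $z=z_s(\xi)$ solves the indifference condition
\begin{equation}\label{PIC}
\frac{\int_0^\infty\rho_\xi(\omega)\,\phi(z+u_s(\omega))\,d\omega}{\int_{-\infty}^0\rho_\xi(\omega)\,\phi(z+u_s(\omega))\,d\omega}=\frac{c}{1-c},
\end{equation}
where $\rho_\xi(\omega):=e^{\xi\omega-\omega^2/2}f(t-\sigma_x\omega)/f(t)$. Writing a dot for the derivative with respect to the date, we have
\begin{equation}\label{motion}
\dot u_s=\Psi^s(\omega,u_s)-\Psi^s(0,0),\qquad \Psi^s(\omega,u):=\int\phi(\xi-\omega)\,\Phi(z_s(\xi)+u)\,d\xi .
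\end{equation}
These equations do not contain $\sigma_y$. It enters only the condition $A(t)=t$, which reads
\begin{equation}\label{critical}
t=\sigma_y\int_0^{1/\sigma_y}\Psi^s(0,0)\,ds .
\end{equation}
A precise signal is therefore the same as a long horizon for the system \eqref{PIC}--\eqref{motion}.

\subsection{Precise Signals}

Let $m(z,u)$ be the mean of a standard normal variable conditioned to lie between $z$ and $z+u$:
\[
m(z,u):=\frac{\phi(z)-\phi(z+u)}{\Phi(z+u)-\Phi(z)},\qquad m(z,0):=z .
\]
It lies between the two endpoints and increases in each of them, and hence in $z$. Define
\[
h_z(u):=\exp\int_0^u m(z,v)\,dv,\qquad q_z(u):=h_z(u)\frac{\phi(z+u)}{\phi(z)},
\]
and
\begin{equation}\label{P}
P(z):=\frac{\int_0^\infty q_z(u)\,du}{\int_{-\infty}^\infty q_z(u)\,du}.
\end{equation}
Since $m(z,\cdot)$ is bounded, locally uniformly in $z$, the integrals are finite and $P$ is continuous.

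\begin{lemma}\label{lemP}
We have $0<q_z\le1$ and $q_{-z}(-u)=q_z(u)$. As $z$ increases to $\infty$, $q_z(u)$ decreases strictly to $e^{-u^2/2}$ if $u>0$, and increases strictly to $1$ if $u<0$. Consequently, $P$ is a decreasing bijection from $\mathbf R$ to $(0,1)$, and $P(-z)=1-P(z)$.
\end{lemma}
\begin{proof}
The number $\psi(z,v):=m(z,v)-z$ is the mean of the density proportional to $e^{-zr-r^2/2}$ for $r$ between $0$ and $v$, and
\[
\log q_z(u)=-\int_0^u\big(v-\psi(z,v)\big)\,dv .
\]
This gives the first two claims. The derivative $\partial\psi/\partial z$ is minus the variance of that density. As $z\to\infty$, $\psi(z,v)$ tends to $\min\{0,v\}$. The other claims follow, using monotone convergence for the limits of $P$.
\end{proof}

We can thus define
\begin{equation}\label{tstar}
z^*:=P^{-1}(c),\qquad t^*(c):=\Phi(z^*).
\end{equation}

\begin{prop}\label{main}
Let signals be given by \eqref{signals}. Fix $c\in(0,1)$, $\sigma_x>0$, and a bounded, continuous, positive prior density $f$. Along any sequence of threshold equilibria with $\sigma_y\to0$, the threshold converges to $t^*(c)$. Moreover, $A(\theta)\to1$ for $\theta<t^*(c)$, and $A(\theta)\to0$ for $\theta>t^*(c)$.
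\end{prop}
\begin{proof} See Appendix \ref{appB}.\end{proof}

The proof rests on a comparison argument. To see its idea, suppose that all types at date $s$ use the same cutoff $z_s$, so that $\dot u=\Phi(z_s+u)-\Phi(z_s)$. A flat distribution of $\omega$ induces a density over $u=u_s(\omega)$, which we normalize to equal one at the origin:
\begin{equation}\label{g}
g_s(u_s(\omega)):=\frac{u_s'(0)}{u_s'(\omega)} .
\end{equation}
Since $\frac{d}{ds}\log u_s'=\phi(z_s+u_s)$, we obtain for every constant $D$ and every fixed $\omega$
\begin{equation}\label{key}
\frac{d}{ds}\log\frac{h_D(u_s)}{g_s(u_s)}=\Delta_D(z_s,u_s),
\end{equation}
where
\begin{align}
\Delta_D(z,u)&:=\phi(z+u)-\phi(z)+m(D,u)\big[\Phi(z+u)-\Phi(z)\big]\notag\\
&\phantom{:}=\big[\Phi(z+u)-\Phi(z)\big]\big[m(D,u)-m(z,u)\big].\label{Delta}
\end{align}
A constant cutoff $D$ therefore reproduces the density $h_D$, and $P(D)$ is the probability that the marginal agent then assigns to success. If $z\le D$, then $\Delta_D(z,u)$ has the sign of $u$.\footnote{Here and below, ``has the sign of'' allows the value zero.} Hence a history of cutoffs below $D$ leaves, in the limit, less mass on successful states than $h_D$ does, and more mass on unsuccessful ones. For $D>z^*$, an agent with cutoff $D$ is then too pessimistic to be indifferent. Cutoffs are thus pushed towards $z^*$ from above and, by symmetry, from below. Most of the work in the appendix goes into showing that the signal $x_i$ does not upset this argument.

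If $u_s$ were linear in $\omega$, the density would be flat, the marginal agent would assign probability $1-\Phi(z)$ to success, and the threshold would be $1-c$. The next proposition describes the difference that $h_z$ makes.

\begin{prop}\label{shape}
The function $t^*:(0,1)\to(0,1)$ is continuous and strictly decreasing, and $t^*(1-c)=1-t^*(c)$. Furthermore:
\begin{enumerate}
\item $t^*(c)>1-c$ for $c<\frac12$, and $t^*(c)<1-c$ for $c>\frac12$.
\item $c^2\log(1-t^*(c))\to-\pi$ as $c\to0$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{appC}.\end{proof}

\section{Information over the Tipping Point}\label{tipping}

\citet{GK19} also consider a single signal over $A-\theta$, and again find multiple equilibria when it is precise. Its counterpart in our game is
\begin{equation}\label{w}
w_i=Q_i-\theta+\sigma\epsilon_i ,
\end{equation}
which tells a depositor how far withdrawals have eaten into the bank's reserves. In this section the prior is flat, $w_i$ is the only signal, and Definition \ref{def} is read accordingly. We now put
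\[
s=i/\sigma,\qquad \omega=(t-\theta)/\sigma,\qquad U_s(\omega)=\omega+Q_i(\theta)/\sigma,\qquad u_s=U_s-U_s(0).
\]
Agents thus observe $U_s(\omega)+\epsilon_i$, and $u_0(\omega)=\omega$.

\subsection{Bounded Errors}

We begin with errors for which the queue magnifies all nearby states equally.

\begin{prop}\label{uniform}
Let the prior be flat, and let $\epsilon_i$ in \eqref{w} be uniform on $[-\frac12,\frac12]$. For every $\sigma>0$ there is a threshold equilibrium with $t=1-c$.
\end{prop}
\begin{proof}
Put $t=1-c$, and let agents attack when $u_s+\epsilon_i\ge\frac12-t$. A share $t$ attacks at each date in the critical state, so $A(t)=t$. Moreover, $\dot u=u$ for $u\in[-t,1-t]$, and $\dot u$ is constant on either side of this interval. Hence $A$ is continuous and nonincreasing. The marginal agent learns exactly that $u_s(\omega)\in[-t,1-t]$. On this event $u_s(\omega)=e^s\omega$, so he assigns probability $1-t=c$ to success. Higher signals give a higher probability, and lower signals a lower one.
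\end{proof}

\subsection{Normally Distributed Errors}

\begin{prop}\label{normal}
Let the prior be flat, and let $\epsilon_i$ in \eqref{w} be standard normal. For every $\sigma>0$ there is exactly one threshold equilibrium. Its threshold converges to $t^*(c)$ as $\sigma\to0$.
\end{prop}
\begin{proof}
We construct the equilibrium, bound its cutoffs, and pass to the limit.

1.) Whatever strategies are used, $\dot U_s$ is a function of $U_s$ with Lipschitz constant at most one. So $U_s$ is strictly increasing in $\omega$, and agents attack when their signal exceeds a cutoff $k(U_s)$. Condition \eqref{consistency} becomes
\[
\dot U_s=\Phi(U_s-k(U_s)),\qquad U_0(\omega)=\omega .
\]
Consider nondecreasing functions $U$ with $0\le U(\omega)-\omega\le T$. The posterior log odds of success tend to $\pm\infty$ with the signal, uniformly in such $U$. For signals in a bounded set, they are Lipschitz in $U$ in the supremum norm. Their derivative in the signal is the posterior quantity $E[U\mid\omega>0]-E[U\mid\omega<0]$. This is at least $\Pr[\omega>T+1\mid\omega>0]$, which is bounded away from zero for such signals. Hence $k$ is Lipschitz. Picard iteration preserves this class of functions and yields a unique solution on $[0,T]$, for every $T$. The solution does not depend on $t$ or $\sigma$, and the implied $A$ is continuous and decreasing. The unique equilibrium threshold is therefore
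\[
t=\sigma\int_0^{1/\sigma}\Phi(z_s)\,ds,\qquad z_s:=U_s(0)-k(U_s).
\]

2.) Identity \eqref{key} now holds exactly, and $g_0=1$. Take $D>\max\{0,z_0\}$. As long as cutoffs have not exceeded $D$, \eqref{key} gives $h_D(u_s)/g_s(u_s)\ge h_D(\omega)$ for $\omega>0$, and the reverse inequality for $\omega<0$. Now $h_D\ge1$ on $[0,\infty)$, $h_D\le1$ on $[-D,0]$, and $|u_s(\omega)|\ge|\omega|$. So $g_s\le h_D$ on $(0,\infty)$ and $g_s\ge h_D$ on $[-D,0)$. At a first date with $z_s=D$, indifference would imply
\[
\frac{c}{1-c}\le\frac{\int_0^\infty q_D(u)\,du}{\int_{-D}^0q_D(u)\,du}.
\]
By Lemma \ref{lemP}, this fails for large $D$. For such $D$, we have $z_s<D$ and $g_s\le h_D$ on $(0,\infty)$ at all dates. Together with the mirror argument, this shows that $z_s$ is bounded and that $g_s(u)\le e^{C|u|}$ for a constant $C$.

3.) The argument of Appendix \ref{convergence} now applies with a single type, $\rho=1$ and $\Psi^s(\omega,u)=\Phi(z_s+u)$. Its third step is replaced by the bound on $g_s$ just obtained. It gives $z_s\to z^*$, and hence $t\to\Phi(z^*)$.
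\end{proof}

In the static game without action signals and with a flat prior, the threshold is $1-c$ regardless of the noise distribution \citep{MS03}. Propositions \ref{uniform} and \ref{normal} show that this invariance is lost once agents observe a queue, even though there are only two actions and the noise vanishes.

\section{Discussion}\label{discussion}

A depositor who sees the final crowd can rely on it to announce the outcome. The crowd, in turn, consists of depositors who rely on it, and so many thresholds are self-confirming. A depositor who sees a growing queue also learns the outcome in nearly all states. But the queue depends continuously on the fundamental, so there is a critical state in which it ends up exactly as large as the bank can bear. The threshold equals the share of depositors who join in that state. With normal errors and precise observation, this share is determined by the way the queue magnifies small differences, and the information that started the process drops out.

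We have not excluded equilibria in which the status quo falls on a set other than a half-line. For priors that are not flat, we have shown that all equilibrium thresholds have the same limit, but not that the threshold equilibrium is unique at positive noise. Finally, the order of moves is exogenous. If agents could wait, the number who are willing to start the queue would itself be determined in equilibrium.

\newpage
\appendix

\section{Proof of Proposition \ref{exist}}\label{appA}

In the appendices, $C$ is a positive constant that may change from line to line. It may depend on $c$, $\sigma_x$ and $f$, but not on $t\in[0,1]$ or on the date. Subscripts on $C$ indicate further dependence. Primes on $U$ and $u$ denote derivatives in $\omega$, and $\Psi_\omega,\Psi_u$ are partial derivatives. Our assumptions imply that $f(t-\sigma_x\omega)/f(t)$ is at most $C$, is at least $1/C$ for $|\omega|\le2$, and tends to one as $\omega\to0$, uniformly in $t$. We write $E_+$ and $E_-$ for posterior expectations conditional on $\omega>0$ and $\omega<0$.

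\begin{lemma}\label{flow}
For each $t\in[0,1]$, the rescaled form of \eqref{consistency} has a unique solution $U_s$, $s\ge0$. It has the following properties.
\begin{enumerate}
\item $U_s(0)$ is continuous in $t$.
\item For $s>0$, agents use the cutoffs \eqref{PIC}. These are continuous in $s$, and $z_s(\cdot)$ is a smooth bijection of $\mathbf R$ with positive derivative.
\item $u_s$ is smooth, $0<u_s'\le e^s$ for $s>0$, and $|u_s''|\le C_s$. Both $u_s'$ and $|u_s|$ are nondecreasing in $s$. For $s\ge1$ and $|\omega|\le2$, we have $u_s'(\omega)\ge1/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ be Borel with supremum norm $\|U\|\le T$, and put $\zeta=y_i/\sigma_y$. The posterior log odds of success are
\[
\Lambda(\xi,\zeta)=\log\int_0^\infty\rho_\xi\, e^{\zeta U-U^2/2}\,d\omega-\log\int_{-\infty}^0\rho_\xi\, e^{\zeta U-U^2/2}\,d\omega ,
\]
and $\partial\Lambda/\partial\xi=E_+\omega+E_-|\omega|$. For $U=0$, the first term increases in $\xi$ and the second decreases, so the sum is at least $1/C$ for all $\xi$. Since $|\zeta U-U^2/2|\le C_T(1+|\zeta|)$, it follows for general $U$ that
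\[
\partial\Lambda/\partial\xi\ge e^{-C_T(1+|\zeta|)} .
\]
Hence agents attack if and only if $\xi\ge\xi^U(\zeta)$, for a function $\xi^U$ with $|\xi^U(\zeta)|\le C_T$ for $|\zeta|\le1$. Replacing $U$ by $V$, with $\|V\|\le T$, changes $\Lambda$ by at most $2(|\zeta|+T)\|U-V\|$. So $|\xi^U(\zeta)-\xi^V(\zeta)|\le e^{C_T(1+|\zeta|)}\|U-V\|$. The share of attackers,
\[
F_t(U)(\omega):=\int\phi(\zeta-U(\omega))\,\Phi(\omega-\xi^U(\zeta))\,d\zeta ,
\]
is therefore Lipschitz in $U$ on bounded sets, uniformly in $t$. It takes values in $[0,1]$. For fixed $U$, it is norm-continuous in $t$ by dominated convergence.

Condition \eqref{consistency} says that $U_s=\int_0^sF_t(U_r)\,dr$. Any pointwise solution is Lipschitz in $s$ in the supremum norm, so this is a differential equation in the Banach space of bounded Borel functions. The Picard--Lindel\"of theorem and Gronwall's inequality give a unique global solution, which is continuous in $t$.

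Given this solution, $U_s(\omega)$ solves a scalar equation with parameter $\omega$. Its right-hand side is the convolution of the indicator of the attack set with the bivariate standard normal density, evaluated at $(\omega,U_s(\omega))$. This function is smooth, its first derivatives are bounded by one, and its higher derivatives are bounded by universal constants. Its derivative in $\omega$ is
\begin{equation}\label{source}
\int\phi(\zeta-U_s(\omega))\,\phi(\omega-\xi^{U_s}(\zeta))\,d\zeta>0 .
\end{equation}
Differentiating the equation in $\omega$ shows that $0<u_s'\le e^s$ and $|u_s''|\le C_s$.

Because $u_s$ has the strict sign of $\omega$, the log odds have a positive derivative in $\zeta$ and range over $\mathbf R$. The same is true in $\xi$, and property 2 follows. Integrating by parts in \eqref{motion}, and writing $\xi_s(\cdot)$ for the inverse of $z_s(\cdot)$, we get
\begin{equation}\label{partials}
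\begin{split}
\Psi^s_u(\omega,u)&=\int\phi(\xi-\omega)\,\phi(z_s(\xi)+u)\,d\xi,\\
\Psi^s_\omega(\omega,u)&=\int\phi(\xi_s(z)-\omega)\,\phi(z+u)\,dz .
\end{split}
\end{equation}
Both are positive, and
\begin{equation}\label{variation}
\dot u_s'=\Psi_u^s(\omega,u_s)\,u_s'+\Psi_\omega^s(\omega,u_s).
\end{equation}
So $u_s'$, and with it $|u_s|$, is nondecreasing in $s$. Finally, \eqref{source} is at least $1/C$ for $s\le1$ and $|\omega|\le2$, which gives the lower bound on $u_s'$.
\end{proof}

By Lemma \ref{flow}, for each $t\in[0,1]$ there is exactly one queue satisfying \eqref{consistency}, and its final size $A$ is continuous and strictly decreasing in $\theta$. It is a threshold equilibrium if and only if $A(t)=t$, that is, $t=\sigma_yU_{1/\sigma_y}(0)$. The right-hand side is a continuous function of $t$ with values in $[0,1]$, so a solution exists. If the prior is flat, then $\rho_\xi$ depends on neither $t$ nor $\sigma_x$, and so neither does the right-hand side. \qed

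\section{Proof of Proposition \ref{main}}\label{appB}

We show that $z_s(\xi)\to z^*$ as $s\to\infty$, for every $\xi$ and uniformly in $t\in[0,1]$. The system \eqref{PIC}--\eqref{motion} keeps its form if we change the signs of $\omega,\xi,u,z$, replace $c$ by $1-c$, and reflect the prior. Every one-sided estimate therefore has a mirror image. All dates in this appendix are at least one, and we put
\[
\lambda_s:=\Psi_u^s(0,0),\qquad N_s:=\exp\int_1^s\lambda_r\,dr .
\]

\subsection{Bounded Cutoffs}

We begin with a crude bound on the influence of an agent's type.

\begin{lemma}\label{slope}
$z_s'(\xi)\le C(1+|\xi|+|z_s(\xi)|)$.
\end{lemma}
\begin{proof}
Write $z=z_s(\xi)$. Differentiating \eqref{PIC} gives
\[
z_s'(\xi)=\frac{E_+\omega+E_-|\omega|}{E_+u_s+E_-|u_s|}.
\]
For $0\le a\le a'$ we have $\phi(z+a')\le e^{z^2/2}\phi(z+a)$. Indeed, if $z+a\ge0$ then $\phi(z+a')\le\phi(z+a)$, and otherwise $\phi(z+a)\ge\phi(z)$. Hence, for $T\ge\max\{2,4|\xi|\}$,
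\[
\frac{E_+[\omega\,\mathbf 1_{\omega>T}]}{E_+[\mathbf 1_{1<\omega<2}]}\le e^{z^2/2}\,\frac{\int_T^\infty\omega\rho_\xi\,d\omega}{\int_1^2\rho_\xi\,d\omega}\le Ce^{z^2/2+2|\xi|-T^2/4}.
\]
This is at most one for $T=C(1+|\xi|+|z|)$ with $C$ large. By Lemma \ref{flow}, we then have $E_+\omega\le(T+1)E_+\min\{\omega,1\}\le CT\,E_+u_s$. The mirror estimate holds for $E_-$.
\end{proof}

The next lemma replaces \eqref{key} when the bound on past cutoffs is large.

\begin{lemma}\label{compare}
There is a constant $M_*$ with the following property. Let $M\ge M_*$, and suppose that $z_r(1)\le M$ for all $r\in[1,s]$. Put
\[
L=M^{2/3},\qquad\delta=1/L,\qquad D=M+\delta,\qquad Y_r(\omega)=\frac{u_r'(\omega)\,h_D(u_r(\omega))}{N_r}.
\]
Then, with $C$ independent of $M$:
\begin{enumerate}
\item $Y_s(\omega)\ge1/C$ if $0<\omega\le1$.
\item $Y_s(\omega)\le C+\int_1^s\Psi^r_\omega(\omega,0)N_r^{-1}\,dr$ if $-1\le\omega<0$ and $u_s(\omega)\ge-L$.
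\end{enumerate}
\end{lemma}
\begin{proof}
We take $M$ so large that $M-L\ge1$. In the first two steps we fix $r\in[1,s]$, suppress it from the notation, and consider points with $|\omega|\le1$ and $u\ge-L$.

1.) \emph{The ratios $\Psi_u(\omega,u)/\phi(D+u)$ and $\Psi_\omega(\omega,u)/\phi(D+u)$ are nondecreasing in $u$.} By \eqref{partials}, each numerator has the form $\int\phi(z+u)\nu(z)\,dz$ with $\nu>0$. We must show that
\begin{equation}\label{mean}
\int(D-z)\,\phi(z+u)\,\nu(z)\,dz\ge0 .
\end{equation}
We claim that in both cases there is a number $B>0$ with
\begin{equation}\label{B}
\nu\ge\frac{B}{CM}\ \text{ on }[M,D],\qquad\int_D^\infty(z-D)e^{-(z-D)}\nu(z)\,dz\le B .
\end{equation}
For $z\ge M$ we have $\xi(z)\ge1\ge\omega$. In the case of $\Psi_\omega$, the function $\nu(z)=\phi(\xi(z)-\omega)$ is thus decreasing on $[M,\infty)$, and $B=\nu(D)$ works. In the case of $\Psi_u$, we have $\nu(z)=\phi(\xi(z)-\omega)\xi'(z)$, and we take $B=\int_D^\infty\nu\,dz=\Phi(\omega-\xi(D))$. The second inequality is then clear. The first follows from Lemma \ref{slope} and the bound $\phi(a)\ge(1+a)\Phi(-a)/C$ for $a\ge0$. On $[M,D]$ they give
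\[
\nu(z)\ge\frac{\xi(z)\,B}{C(1+\xi(z)+z)}\ge\frac{B}{CM}.
\]

Since $D+u\ge1$, we have $\phi(z+u)\le\phi(D+u)e^{-(z-D)}$ for $z>D$. By \eqref{B}, these $z$ contribute at least $-B\phi(D+u)$ to \eqref{mean}. All other contributions are nonnegative, and that of $[M,M+\delta/2]$ is at least
\[
\frac{\delta^2}{4}\,\frac{B}{CM}\,e^{\delta(M-L)/2}\,\phi(D+u).
\]
As $\delta^2/M=M^{-7/3}$ and $\delta(M-L)=M^{1/3}-1$, inequality \eqref{mean} holds for large $M$.

2.) \emph{If $\omega u>0$, then
\[
\mathcal E:=\Psi_u(\omega,u)-\Psi_u(0,0)+m(D,u)\big[\Psi(\omega,u)-\Psi(0,0)\big]
\]
has the sign of $u$.} Hold $\bar m=m(D,u)>0$ fixed and put $G=\Psi_u+\bar m\Psi$, so that $\mathcal E=G(\omega,u)-G(0,0)$. For $|\tilde\omega|\le1$, write $\Psi_u(\tilde\omega,v)=k(v)\phi(D+v)$. By step 1, $k$ is nondecreasing. We have
\[
G(\tilde\omega,u)-G(\tilde\omega,0)=k(u)\phi(D+u)-k(0)\phi(D)+\bar m\int_0^uk(v)\phi(D+v)\,dv .
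\]
By the definition of $m$, the right-hand side does not change if we subtract a constant from $k$. Subtracting $k(\min\{0,u\})$ shows that it has the sign of $u$.

Step 1 also gives $G_\omega(\tilde\omega,v)\ge(\bar m-D-v)\Psi_\omega(\tilde\omega,v)$, which is nonnegative at $v=\min\{0,u\}$. The claim follows by moving from $(0,0)$ to $(\omega,u)$ through $(\omega,0)$ if $u>0$, and through $(0,u)$ if $u<0$.

3.) By \eqref{motion} and \eqref{variation},
\[
\dot Y_r=\mathcal E\,Y_r+\Psi^r_\omega(\omega,u_r)\,h_D(u_r)/N_r .
\]
For $0<\omega\le1$, both terms are nonnegative, and $Y_1\ge u_1'\ge1/C$. In the second case of the lemma, $u_r(\omega)\in[-L,0)$ for all $r\le s$. So $Y_1\le u_1'\le e$, and the first term is nonpositive. By step 1 and Lemma \ref{lemP}, we also have $\Psi^r_\omega(\omega,u_r)h_D(u_r)\le\Psi^r_\omega(\omega,0)q_D(u_r)\le\Psi^r_\omega(\omega,0)$.
\end{proof}

\begin{lemma}\label{bounded}
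$|z_s(\xi)|\le C$ for all $|\xi|\le1$, $s\ge1$ and $t\in[0,1]$.
\end{lemma}
\begin{proof}
Let
\[
M_s:=\max_{1\le r\le s}\max\{1,\,z_r(1),\,-z_r(-1)\},\qquad W_s:=1+\int_1^s\frac{M_r\lambda_r}{N_r}\,dr .
\]
Then $|z_s(\xi)|\le M_s$ for $|\xi|\le1$, and hence $\lambda_s\ge\phi(M_s)/2$. Call $s$ a record date if $M_s$ equals $z_s(1)$ or $-z_s(-1)$. We first show that, at every record date for which $M:=M_s$ exceeds a suitable constant,
\begin{equation}\label{record}
\frac{M^{2/3}}{N_sW_s}\le C\min\Big\{\frac1{N_s},\frac1M\Big\}.
\end{equation}
By symmetry we may assume that $z_s(1)=M$. We use the notation of Lemma \ref{compare}. The indifference condition of type $1$ is
\[
(1-c)I_+=cI_-,\qquad I_\pm:=\int_{\pm\omega>0}\rho_1(\omega)\,e^{-Mu_s-u_s^2/2}\,d\omega .
\]
Under the substitution $u=u_s(\omega)$,
\begin{equation}\label{subst}
e^{-Mu-u^2/2}\,d\omega=\frac{e^{\delta u}q_D(u)}{N_sY_s}\,du .
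\end{equation}

1.) \emph{Successful states.} The factor $e^{-Mu_s-u_s^2/2}$ decreases in $\omega>0$, and $\rho_1$ is bounded and integrable, uniformly in $t$. So $I_+\le C\int_0^1e^{-Mu_s-u_s^2/2}d\omega$. This is at most $C/M$, because $u_s\ge\omega/C$ on $[0,1]$. It is also at most $C/N_s$, by \eqref{subst}, Lemma \ref{compare}, and the bound $e^{\delta u}q_D(u)\le e^uq_0(u)$ for $u>0$. Thus $I_+$, and by indifference $I_-$, is at most $C\min\{1/N_s,1/M\}$.

2.) \emph{Unsuccessful states.} Let $0<K\le M$. If $u_s(-K/M)\ge-L$, then $e^{-Mu_s-u_s^2/2}\ge1$ on $[-K/M,0]$, and so $I_-\ge K/(CM)$. We fix a constant $K$ so large that this contradicts step 1. Then every $u\in[-L,0]$ equals $u_s(\omega)$ for some $\omega\in[-K/M,0]$.

For such $\omega$ and for $r\le s$, we claim that $\Psi^r_\omega(\omega,0)\le CM_r\lambda_r$. Split the integral in \eqref{partials} into two parts. Where $|\xi|\le3M_r$ and $|z|\le3M_r$, we have $\phi(\xi-\omega)\le e^{3K}\phi(\xi)$, and $dz\le CM_r\,d\xi$ by Lemma \ref{slope}. This part is at most $CM_r\lambda_r$. The rest is at most $\phi(3M_r-1)+2\Phi(-3M_r)\le2\phi(M_r)\le4\lambda_r$. This proves the claim, and Lemma \ref{compare} gives $Y_s(\omega)\le CW_s$.

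A standard normal variable conditioned on an interval with left endpoint $a>0$ exceeds $a$ by an amount that is stochastically smaller than an exponential variable with rate $a$. Hence
\begin{equation}\label{excess}
0\le m(z,v)-(z+v)\le\frac1{z+v}\qquad\text{for }-z<v<0 .
\end{equation}
So $q_D\ge e^{-L/(D-L)}\ge\frac12$ on $[-L,0]$ for large $M$, and $e^{\delta u}\ge1/e$ there. Now \eqref{subst} gives $I_-\ge L/(CN_sW_s)$, which proves \eqref{record}.

3.) \emph{Conclusion.} Since $\lambda_r\,dr=dN_r/N_r$, we have $W_s\le1+M_s$. The bound $C/M$ in \eqref{record} then gives $M_s\le CN_s^{3/2}$ at record dates with large $M_s$. This extends to all dates, because $N\ge1$ is increasing and any value $M_s>1$ is attained at a record date no later than $s$. For $r\le s$ it follows that $M_r\le CM_s^{1/2}N_r^{3/4}$, and so
\[
W_s\le1+CM_s^{1/2}\int_1^\infty N^{-5/4}\,dN\le CM_s^{1/2}.
\]
The bound $C/N_s$ in \eqref{record} now gives $M^{2/3}\le CM^{1/2}$. Hence $M\le C$.
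\end{proof}

\subsection{Convergence}\label{convergence}

Define $g_s$ by \eqref{g} on the range of $u_s$, and write $n_s:=u_s'(0)$.

1.) \emph{Doubtful states shrink to the threshold.} From now on, $L\ge1$ is an arbitrary fixed number. Let $J_s:=\{\omega:|u_s(\omega)|\le L\}$. This is an interval around zero which shrinks as $s$ grows. By Lemma \ref{bounded} and \eqref{partials}, there is $b=b_L>0$ such that $\Psi^r_u(\omega,u)\ge b$ for $|\omega|\le1$ and $|u|\le L$. For $\omega\in J_s\cap[-1,1]$ and $r\in[1,s]$, equations \eqref{variation} and \eqref{motion} then give $\dot u'_r\ge bu_r'$ and $\frac{d}{dr}|u_r|\ge b|u_r|$. Therefore
\begin{equation}\label{growth}
u_r'(\omega)\ge e^{br}/C_L,\qquad\int_1^s|u_r(\omega)|\,dr\le L/b .
\end{equation}
For all large $s$, it follows that $|\omega|\le C_Le^{-bs}$ on $J_s$, and that $u_s$ maps $J_s$ onto $[-L,L]$.

2.) \emph{The comparison identity.} Fix any $D\in\mathbf R$, and let
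\[
X_r(\omega):=\log\frac{h_D(u_r(\omega))}{g_r(u_r(\omega))} .
\]
By \eqref{motion} and \eqref{variation},
\begin{align*}
\dot X_r={}&\Psi_u^r(\omega,u_r)-\Psi_u^r(0,0)+m(D,u_r)\big[\Psi^r(\omega,u_r)-\Psi^r(0,0)\big]\\
&+\frac{\Psi^r_\omega(\omega,u_r)}{u_r'}-\frac{\Psi^r_\omega(0,0)}{n_r}.
\end{align*}
Let $s$ be large, $\omega\in J_s$ and $r\le s$. The second line is $O(e^{-br})$ by \eqref{growth}. Replacing the first argument $\omega$ by $0$ in the first line causes an error $O(|\omega|)$, which is also $O(e^{-br})$. Hence
\begin{equation}\label{key2}
\dot X_r=\int\phi(\xi)\,\Delta_D(z_r(\xi),u_r)\,d\xi+O(e^{-br}),
\end{equation}
with constants that depend on $L$ and $D$. The first line of \eqref{Delta} shows that $|\Delta_D(z,u)|\le C_{D}|u|$ for all $z$. Since $X_1$ is bounded on $J_s$, \eqref{growth} and \eqref{key2} show that $X_s$ is bounded on $J_s$. Taking $D=0$, we conclude that, for large $s$,
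\begin{equation}\label{twosided}
1/C_L\le g_s\le C_L\quad\text{on }[-L,L].
\end{equation}

3.) \emph{Distant states are negligible.} By Lemma \ref{bounded}, we can apply Lemma \ref{compare} at all dates with one fixed $M$. Also, $n_s\le CN_s$, because $\frac{d}{ds}(n_s/N_s)\le1/N_s$ and $\lambda_s\ge1/C$. The first part of Lemma \ref{compare} and its mirror image therefore give
\[
g_s(u)\le Ce^{C|u|}\qquad\text{for }u=u_s(\omega),\ |\omega|\le1 .
\]
Next, $|u_s(\pm1)|\ge1/C$, so \eqref{motion} and the lower bound on $\Psi_u$ give $\frac{d}{ds}|u_s(\pm1)|\ge1/C$. Thus $|u_s(\omega)|\ge s/C$ for $|\omega|>1$, whereas $n_s\le e^s$. For fixed $\xi$ and $z$, it follows that
\[
n_s\int_{|\omega|>1}\rho_\xi(\omega)\,\phi(z+u_s(\omega))\,d\omega\to0 ,
\]
uniformly in $t$.

4.) \emph{Types cease to matter.} Take any sequence of pairs $(s,t)$ with $s\to\infty$. By \eqref{twosided}, there is a subsequence along which $g_s$ converges weak-$*$ in $L^\infty[-L,L]$, for every $L$, to a function $g$. By steps 2 and 3, $0<g(u)\le Ce^{C|u|}$ almost everywhere. On $J_s$, $\rho_\xi$ tends to one uniformly. Substituting $u=u_s(\omega)$, and using step 3 for the tails, we get for all $\xi$ and $z$
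\[
n_s\int_{\pm\omega>0}\rho_\xi(\omega)\,\phi(z+u_s(\omega))\,d\omega\;\longrightarrow\;\int_{\pm u>0}\phi(z+u)\,g(u)\,du .
\]
The ratio of the two limits decreases continuously and strictly in $z$, from $\infty$ to $0$. So there is a unique $\hat z$ with
\begin{equation}\label{limitPIC}
\frac{\int_0^\infty\phi(\hat z+u)\,g(u)\,du}{\int_{-\infty}^0\phi(\hat z+u)\,g(u)\,du}=\frac{c}{1-c}.
\end{equation}
The left-hand side of \eqref{PIC} also decreases in $z$. Hence $z_s(\xi)\to\hat z$ along the subsequence, for every $\xi$. As the sequence was arbitrary, $z_s(\xi)-z_s(0)\to0$ for every $\xi$, uniformly in $t$.

5.) \emph{The limit.} Let $z^+:=\limsup_{s\to\infty}\sup_tz_s(0)$, which is finite by Lemma \ref{bounded}. Fix $D>z^+$, $L\ge1$ and $R>0$. By step 4, for all large $s_0$ we have $z_r(\xi)\le D$ whenever $r\ge s_0$ and $\xi\le R$. For these types, $\Delta_D(z_r(\xi),u_r)$ has the sign of $\omega$. Integrating \eqref{key2} from $s_0$ to $s$ and using \eqref{growth}, we obtain for $\omega\in J_s$
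\[
\operatorname{sign}(\omega)\,X_s(\omega)\ge-|X_{s_0}(\omega)|-C_{L,D}\big(\Phi(-R)+e^{-bs_0}\big).
\]
By Lemma \ref{flow}, $X_{s_0}(\omega)\to0$ as $\omega\to0$, uniformly in $t$. Now let $s$, then $s_0$, then $R$ tend to infinity. It follows that every limit $g$ from step 4 satisfies $g\le h_D$ almost everywhere on $(0,L)$, and $g\ge h_D$ almost everywhere on $(-L,0)$. Letting $L\to\infty$ and $D\downarrow z^+$, we get
\[
g\le h_{z^+}\ \text{ on }(0,\infty),\qquad g\ge h_{z^+}\ \text{ on }(-\infty,0).
\]
Choose the sequence in step 4 such that $z_s(0)\to z^+$. Then $\hat z=z^+$, and \eqref{limitPIC} implies $c\le P(z^+)$. By Lemma \ref{lemP}, $z^+\le z^*$. The mirror argument gives $\liminf_s\inf_tz_s(0)\ge z^*$. Thus $z_s(\xi)\to z^*$ for every $\xi$, uniformly in $t$.

\medskip

To complete the proof of Proposition \ref{main}, note that dominated convergence gives $\Psi^s(0,u)\to\Phi(z^*+u)$ for every $u$, uniformly in $t$. By \eqref{critical}, all equilibrium thresholds converge to $\Phi(z^*)$ as $\sigma_y\to0$. If $\theta<t^*(c)$, then $\omega\ge\omega_0$ for some $\omega_0>0$ and all small $\sigma_y$. By step 1, $u_s(\omega_0)\to\infty$ uniformly in $t$. The share of attackers at date $s$ is at least $\Psi^s(0,u_s(\omega_0))$, which tends to one. Hence $A(\theta)\to1$. The case $\theta>t^*(c)$ is symmetric. \qed

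\section{Proof of Proposition \ref{shape}}\label{appC}

Continuity, monotonicity and symmetry follow from Lemma \ref{lemP}.

\begin{enumerate}
\item Let $c<\frac12$, so that $z:=z^*>0$. Write $\mu(a,v)$ for the standard normal mean between $a$ and $v$, and put
\[
H(w):=h_z(w-z)=\exp\int_z^w\mu(z,v)\,dv .
\]
Then $P(z)=\int_z^\infty H\phi\,dw\big/\int_{-\infty}^\infty H\phi\,dw$. Since $\mu(z,v)>0$ for $v>-z$, we have $H<1$ on $[-z,z)$ and $H>1$ on $(z,\infty)$. For $w>z$,
\[
\log H(-w)=\log H(-z)+\int_z^w\mu(-z,v)\,dv<\int_z^w\mu(z,v)\,dv=\log H(w).
\]
So the $\phi$-weighted average of $H$ on $(z,\infty)$ exceeds its averages on $(-z,z)$ and on $(-\infty,-z)$. Hence $c=P(z)>1-\Phi(z)=1-t^*(c)$. The case $c>\frac12$ follows by symmetry.

\item Let $z\to\infty$. By Lemma \ref{lemP}, $\int_0^\infty q_z\,du\to\sqrt{\pi/2}$. For $a>0$ we have
\[
q_z(-a)=\exp\Big(-\int_0^a d(v)\,dv\Big),\qquad d(v):=m(z,-v)-(z-v).
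\]
Here $d(v)$ is the mean of the density proportional to $e^{-(z-v)x-x^2/2}$ on $0<x<v$. For fixed $r\in(0,1)$, it follows that $z\,d(rz)\to1/(1-r)$. By \eqref{excess}, $z\,d(rz)\le1/(1-r)$. Dominated convergence gives $q_z(-rz)\to1-r$, and then $z^{-1}\int_{-z}^0q_z\,du\to\frac12$.

For $v\ge z\ge1$, the interval $[z-v,z]$ contains $[0,1]$, so that $d(v)\ge\int_0^1x\phi(x)\,dx$. Hence $\int_{-\infty}^{-z}q_z\,du$ stays bounded. Altogether, $zP(z)\to\sqrt{2\pi}$. As $c\to0$, we thus have $cz^*\to\sqrt{2\pi}$, and
\[
\log(1-t^*(c))=\log\Phi(-z^*)\sim-\frac{(z^*)^2}{2}\sim-\frac{\pi}{c^2}.\tag*{\qedsymbol}
\]
\end{enumerate}

\newpage

\begin{thebibliography}{99}

\bibitem[Amador and Weill(2012)]{AmW12}
Amador, M. and Weill, P.-O. (2012). Learning from private and public observations of others' actions. \emph{Journal of Economic Theory}, 147:910--940.

\bibitem[Angeletos et~al.(2007)]{AHP07}
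Angeletos, G.-M., Hellwig, C., and Pavan, A. (2007). Dynamic global games of regime change: Learning, multiplicity, and the timing of attacks. \emph{Econometrica}, 75:711--756.

\bibitem[Angeletos and Werning(2006)]{AW06}
Angeletos, G.-M. and Werning, I. (2006). Crises and prices: Information aggregation, multiplicity, and volatility. \emph{American Economic Review}, 96:1720--1736.

\bibitem[Basak and Zhou(2020)]{BZ20}
Basak, D. and Zhou, Z. (2020). Diffusing coordination risk. \emph{American Economic Review}, 110:271--297.

\bibitem[Carlsson and van Damme(1993)]{CvD93}
Carlsson, H. and van Damme, E. (1993). Global games and equilibrium selection. \emph{Econometrica}, 61:989--1018.

\bibitem[Dasgupta(2000)]{Das00}
Dasgupta, A. (2000). Social learning with payoff complementarities. Working paper, Yale University.

\bibitem[Dasgupta(2007)]{Das07}
Dasgupta, A. (2007). Coordination and delay in global games. \emph{Journal of Economic Theory}, 134:195--225.

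\bibitem[Grafenhofer and Kuhle(2019)]{GK19}
Grafenhofer, D. and Kuhle, W. (2019). Observing actions in Bayesian games. arXiv:1904.10744.

\bibitem[Grafenhofer and Kuhle(2021)]{GK21}
Grafenhofer, D. and Kuhle, W. (2021). Observing actions in global games. arXiv:2111.10554.

\bibitem[Hellwig(2002)]{Hel02}
Hellwig, C. (2002). Public information, private information, and the multiplicity of equilibria in coordination games. \emph{Journal of Economic Theory}, 107:191--222.

\bibitem[Koenigs(1884)]{Koe84}
Koenigs, G. (1884). Recherches sur les int\'egrales de certaines \'equations fonctionnelles. \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure} (3), 1 (suppl\'ement):3--41.

\bibitem[Kov\'a\v{c} and Steiner(2013)]{KS13}
Kov\'a\v{c}, E. and Steiner, J. (2013). Reversibility in dynamic coordination problems. \emph{Games and Economic Behavior}, 77:298--320.

\bibitem[Kuhle(2026)]{Kuh26}
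Kuhle, W. (2026). Equilibrium selection in coordination games with planned actions and scouting. arXiv:2609.17608.

\bibitem[Mathevet and Steiner(2013)]{MaS13}
Mathevet, L. and Steiner, J. (2013). Tractable dynamic global games and applications. \emph{Journal of Economic Theory}, 148:2583--2619.

\bibitem[Morris and Shin(1998)]{MS98}
Morris, S. and Shin, H.~S. (1998). Unique equilibrium in a model of self-fulfilling currency attacks. \emph{American Economic Review}, 88:587--597.

\bibitem[Morris and Shin(2003)]{MS03}
Morris, S. and Shin, H.~S. (2003). Global games: Theory and applications. In \emph{Advances in Economics and Econometrics}, volume 1, pages 56--114. Cambridge University Press.

\bibitem[Park et~al.(2026)]{PTV26}
Park, S., Touri, B., and Vasconcelos, M.~M. (2026). Strategic delay and coordination efficiency in global games. arXiv:2604.05298.

\bibitem[Vives(1993)]{Viv93}
Vives, X. (1993). How fast do rational agents learn? \emph{Review of Economic Studies}, 60:329--347.

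\end{thebibliography}

\end{document}
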